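# WHEN SHOULD A MODEL'S KNOWLEDGE BE RECHECKED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed language model holds many facts, any of which can expire unobserved. Lifetime forecasts can schedule their re-verification, but a certificate based on historical data lasts only while the future resembles the past. We determine what can be guaranteed without that assumption. Facts change arbitrarily, each may be queried only a few times, and the only feedback is the interval-censored outcome of a paid retrieval. We propose QUORUM, which combines any finite class $\Pi$ of rules based on public features or archived histories. For every fixed $\delta>0$, its cost over $n$ queries is at most $e/(e-1)+\delta$ times that of the best rule in hindsight, plus $O(\sqrt{n\log|\Pi|})$, with no dependence on the number of facts. Calendar drift alone makes the factor $e/(e-1)$ necessary, so no-regret learning is impossible. We characterize every vector of ratios attainable against several rules at once, obtain finite-sample control of stale answers without exchangeability, and show that no constant ratio is possible against rules that use information a later retrieval cannot recover.

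## 1 INTRODUCTION

A system built on a frozen language model (LM) can answer from stored knowledge, or it can retrieve the current fact and store the correction. Retrieval is costly, and a stale answer gives no sign of being stale. Anonymous (2027) treats the remaining lifetime of a correct answer as a survival target, fits the hazard model EXPIRE, and turns its forecasts into retrieval decisions by conformal risk control (Angelopoulos et al., 2024). That certificate needs resolved outcomes and exchangeability, and it explicitly excludes arbitrary calendar drift. Relearning each fact's behavior during deployment is no remedy, since only about 30% of the facts in that study expire within two years. A learner must share information across many short histories while the world changes underneath them.

Several lines of work address parts of this problem. Crawl scheduling is well understood for Poisson changes (Cho and Garcia-Molina, 2003; Upadhyay et al., 2020), and related scheduling has been applied to agent memory (Wu et al., 2026). Kolobov et al. (2020) allow adversarial costs and compete with periodic schedules over many rounds, each starting with all items synchronized. Adaptive conformal inference handles drift when errors are observed (Gibbs and Candès, 2021). Methods for combining online algorithms pay an additive term that grows with the cost of switching between them (Blum and Burch, 2000; Coşa and Eliáš, 2025; Harada et al., 2026). Here a single switch can cost one retrieval per fact, which makes such bounds vacuous for short histories. Closest to our results are the $e/(e-1)$-competitive algorithms for ski rental and TCP acknowledgment (Karlin et al., 1994; 2003; Seiden, 2000; Buchbinder et al., 2007) and their versions with one prediction (Purohit et al., 2018; Bamas et al., 2020). These algorithms observe the cost of waiting as it accumulates. For an expired fact, that cost is hidden.

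Let $S$ be the total loss from stale answers, $R$ the number of retrievals, and $J_c=S+cR$. Writing $\hat J_c$ for the learner's cost, our target is the smallest $\rho$ for which

$$\mathbb E\hat J_c\le\rho\min_{\pi\in\Pi}J_c(\pi)+o(n)\tag{1.1}$$

can hold uniformly over all change histories and all numbers of facts. We show that $\rho=e/(e-1)\approx1.582$. Hidden changes, censored feedback, and ignorance of which rule to trust therefore add nothing to the ratio of a single, fully observed rent-or-buy decision.

QUORUM rechecks a fact when enough candidate rules, counted by weight, would have rechecked it since the last verification. The main device is a deferred charge: a rule pays for a retrieval only when it helps to trigger one. The resulting inequalities hold however quickly the weights move, so the number of facts never enters. The random threshold resembles Goemans's rounding for prize-collecting problems (Williamson and Shmoys, 2011, Section 5.7). The weight update combines approachability, multiplicative weights, and label-efficient sampling (Blackwell, 1956; Cesa-Bianchi et al., 2005; 2007).

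There are four contributions. First, we prove a high-probability oracle inequality for re-verification that assumes no stochastic model. Second, we characterize all simultaneously achievable cost ratios and show that calendar drift alone forces $e/(e-1)$. Third, we certify the realized stale-answer rate under arbitrary drift, together with a bound on retrievals. Fourth, we locate the boundary of the result: against rules that use unrecoverable observations, the optimal ratio for $M$ queries per fact is of order $\sqrt M$, up to a logarithm.

## 2 PROSPECTIVE RE-VERIFICATION

Queries arrive at steps $t=1,\ldots,n$, with $n$ known. Query $t$ has public data $(f_t,v_t,x_t)$. Here $f_t$ identifies the fact, $v_t\in[0,1]$ is the loss from answering it stalely, and $x_t$ contains features such as the date, relation, and frozen hidden state. Every fact is correct at its anchor. A hidden bit $y_t$ records whether a validity spell of $f_t$ has ended since that fact's preceding query, or since its anchor if there was none. The source may also keep an archive entry $e_t$.

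A *world* is any sequence $(f_t,v_t,x_t,y_t,e_t)_{t\le n}$ fixed independently of the learner's random choices. Random worlds with any dependence across facts or time are covered by conditioning. For $0\le s\le t$, define

$$Z(s,t)=\max\{y_r:s<r\le t,\ f_r=f_t\},\qquad\max\emptyset=0.\tag{2.1}$$

After seeing the public data and before answering, the learner may retrieve. This corrects the stored answer and reveals two things:

- the bit $Z(s,t)$, where $s$ is the previous retrieval of $f_t$, or $0$ if there was none;
- the archive $(e_r:r\le t,\ f_r=f_t)$, which may be empty.

There is no other feedback. If $s(t)$ denotes the latest retrieval of $f_t$ at or before $t$, or $0$, then

$$S=\sum_{t=1}^nv_tZ(s(t),t),\qquad R=\#\{\text{retrievals}\},\qquad J_c=S+cR,\quad0<c\le1.\tag{2.2}$$

Hats mark the learner's totals. If each fact is queried once, at a fixed horizon and with $v_t=1$, then $S$ is the total missed-stale loss of Anonymous (2027).

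A *rule* $\pi$ is a deterministic retrieval policy. Its decision at $t$ may depend on the public data through $t$ and on what its own earlier retrievals of $f_t$ revealed. The totals $S(\pi)$ and $R(\pi)$ are those it would incur if run from the start. A rule is *archival* if it uses its retrievals only through the archive entries they return. Two cases are of particular interest.

- **No archive.** Feedback is one interval-censored bit. Every rule computed from public data is archival, including any schedule derived from a frozen survival forecast.
- **Revision log.** If $e_r$ includes $y_r$, every rule is archival. This includes rules that recompute a forecast from the updated event history after each retrieval.

To treat costs and certificates together, consider $m\ge2$ *requirements*

$$\mathbb E\big[a_j\hat S+b_j\hat R\big]\le A_jS(\pi_j)+B_jR(\pi_j)+r(n),\qquad j=1,\ldots,m.\tag{2.3}$$

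All coefficients are finite and nonnegative, with $A_j>0$, $A_j\ge a_j$, and $A_j>a_j$ whenever $b_j>0$. The rules $\pi_j$ need not be distinct. The coefficients are *achievable* if there is a function $r(n)=o(n)$ such that, for every $n$ and all archival rules $\pi_1,\ldots,\pi_m$, some learner satisfies (2.3) in every world.

## 3 QUORUM: WEIGHTED VOTES AND DEFERRED CHARGES

Suppose $f_t$ was last verified at $s$. The *quorum* is

$$Q(s,t)=\{j:\pi_j\text{ retrieves }f_t\text{ at some step in }(s,t]\}.\tag{3.1}$$

For archival rules this set can be computed without a new retrieval (Lemma A.1). For $p\in[0,1)$, define

$$g_j(p)=\frac{pb_j}{A_j-pa_j},\qquad\theta_i(p)=\max_{j\ne i}g_j(p),\qquad B_i^\star=b_i+a_i\int_0^1\theta_i(p)\,dp.\tag{3.2}$$

The functions $g_j$ and $\theta_i$ are bounded and nondecreasing, and rescaling a requirement does not change them. Inside the algorithm, each requirement is rescaled so that $A_j+B_j^\star=1$. For an integer $K\ge10$ and a failure probability $\eta\in(0,1)$, set

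$$\varepsilon=\frac1K,\quad L=\log\frac{4m}\eta,\quad H=\left\lceil\sqrt{\frac n{K^3L}}\right\rceil,\quad\gamma=\frac{\varepsilon}{(K+1)H},\quad p_k=\frac k{K+1}.$$

The algorithm is organized around $K$ virtual policies, called *levels*, which share weights $w_{j,t}$ with $w_{j,1}=1$. The queries of each fact are divided into consecutive blocks of $H$. The $H$th query of a block is a *checkpoint*, at which every level retrieves. A fact's final block may be incomplete.

At any other query, let $s_{k,t}$ be level $k$'s preceding retrieval of $f_t$, or $0$, and put $Q_{k,t}=Q(s_{k,t},t)$. The level's retrieval decision and stale indicator are

$$d_{k,t}=\mathbf 1\Big\{\sum_{j\in Q_{k,t}}w_{j,t}a_j\theta_j(p_k)\ge\sum_{j\notin Q_{k,t}}w_{j,t}b_j\Big\},\qquad z_{k,t}=(1-d_{k,t})Z(s_{k,t},t).\tag{3.3}$$

Checkpoints are accounted for separately, and we set $d_{k,t}=z_{k,t}=0$ there. Each requirement has a debit, which measures the levels' cost, and a charge, which is billed to its rule:

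$$D_{j,t}=\frac1{K+1}\sum_{k=1}^K\big(a_jv_tz_{k,t}+b_jd_{k,t}\big),\tag{3.4}$$

$$\begin{aligned}C_{j,t}={}&A_jv_t\,\mathbf 1\{z_{k,t}=1\text{ and }j\notin Q_{k,t}\text{ for some }k\}\\&+\frac1{K+1}\sum_{k=1}^Kd_{k,t}\mathbf 1\{j\in Q_{k,t}\}\{b_j+a_j\theta_j(p_k)\}.\end{aligned}\tag{3.5}$$

Weights change only at random audits. With independent coins $\xi_t\sim\mathrm{Bernoulli}(\gamma)$,

$$w_{j,t+1}=w_{j,t}\{1+\varepsilon\xi_t(D_{j,t}-C_{j,t})\}.\tag{3.6}$$

An audit must determine which levels are stale, and one censored bit cannot do so. The coins are therefore drawn in advance, and the learner performs every level's retrievals in the part of a block that precedes an audit.

---

**Algorithm 1** QUORUM

**Require:** Archival rules $\pi_j$, coefficients $(a_j,b_j,A_j)$, and parameters $n,K,\eta$.

1. When a block begins, independently draw a uniform level in $\{1,\ldots,K\}$ and one audit coin for each of its $H$ positions. Write $\kappa_t$ and $\xi_t$ for the level and coin of query $t$.
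2. Retrieve at $t$ if it is a checkpoint, if $d_{\kappa_t,t}=1$, or if $\xi_t=1$.
3. Also retrieve if a later coin of the block equals $1$ and $d_{k,t}=1$ for some $k$.
4. Answer the query. If $\xi_t=1$, compute (3.4) and (3.5) and apply (3.6).

---

For the target (1.1), take $(a_j,b_j,A_j)=(1,c,e/(e-1))$. Then (3.3) says to retrieve when the quorum holds at least a fraction $\tau$ of the weight, with $\tau$ spread uniformly over $[1/e,1]$. Each member is billed $c/\tau$, which covers the retrieval on weighted average. The identity $\int_{1/e}^1d\tau/\tau=1$ produces the constant.

## 4 THEORETICAL PROPERTIES

The analysis rests on one upper bound, from which the cost and certification guarantees follow. Appendix A contains all proofs.

**Theorem 4.1.** *In every world, with probability at least $1-\eta$, Algorithm 1 satisfies, simultaneously for all $j$,*

$$a_j\hat S+b_j\hat R\le\Big(1+\frac{10}K\Big)\{A_jS(\pi_j)+B_j^\star R(\pi_j)\}+10(A_j+B_j^\star)\sqrt{K^3nL}.$$

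*For $K=\max\{10,\lceil(n/L)^{1/5}\rceil\}$, the excess over $A_jS(\pi_j)+B_j^\star R(\pi_j)$ is $O\big((A_j+B_j^\star)n^{4/5}L^{1/5}\big)$. Hence the coefficients are achievable whenever $B_j\ge B_j^\star$ for all $j$.*

Neither the number of facts nor the length of their histories appears. The converse has the same form, with the maximum in (3.2) taken outside the integral.

**Theorem 4.2.** *If the coefficients are achievable, then for every $i$ with $a_i>0$,*

$$B_i\ge b_i+a_i\max_{j\ne i}\int_0^1g_j(p)\,dp.$$

When all requirements concern the same cost, the functions $g_j$ are pointwise ordered and the two theorems meet.

**Corollary 4.3.** *Let $m\ge2$ and $\rho_1,\ldots,\rho_m>1$. The guarantees $\mathbb E\hat J_c\le\rho_jJ_c(\pi_j)+o(n)$ are simultaneously achievable if and only if*

$$\rho_i\ge\rho_j\log\frac{\rho_j}{\rho_j-1}\qquad\text{for all }i\ne j.\tag{4.1}$$

*In particular, for any finite class $\Pi$ of at least two archival rules, with probability at least $1-\eta$,*

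$$\hat J_c\le\Big(1+\frac{10}K\Big)\frac e{e-1}\min_{\pi\in\Pi}J_c(\pi)+32\sqrt{K^3n\log\frac{4|\Pi|}\eta}.\tag{4.2}$$

*For each $\lambda\in(0,1]$, one can also attain ratio $\lambda/(1-e^{-\lambda})$ against one designated rule and $1/(1-e^{-\lambda})$ against all others. Neither ratio can be lowered without raising the other.*

Thus a fitted expiration model can be trusted to any chosen degree while its competitors provide insurance. Condition (4.1) is an analogue of the characterization of realizable ratios for paging by Fiat et al. (1991). The final pair of ratios is known for observed waiting costs (Purohit et al., 2018; Bamas et al., 2020). The corollary shows that it survives when those costs are hidden.

The proof of Theorem 4.2 uses uncertainty about future demand. The next result shows that uncertainty about the calendar hazard is enough.

**Theorem 4.4.** *For every $c\in(0,1]$ and $0<\rho<e/(e-1)$, there are $M$, $\delta>0$, and a distribution of hazard sequences in $[0,1]^M$ with the following property. Let $N$ facts each be queried once a month for $M$ months, with $v_t=1$, and let them change independently according to the common monthly hazard. Let $\Pi$ contain the $2^M$ rules that retrieve every fact in a fixed set of months. For every $N$ and every learner,*

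$$\mathbb E\Big[\hat J_c-\rho\min_{\pi\in\Pi}J_c(\pi)\Big]\ge\delta n,\qquad n=NM.$$

*This holds even if the current hazard is public and retrievals return complete revision logs.*

No amount of data across facts removes this gap. Control of stale answers nevertheless remains possible.

**Theorem 4.5.** *Fix a finite class $\Pi$ of archival rules, a target $\alpha\in(0,1)$, and $\nu>0$. There are a learner and a number $\Delta=O\big(n^{4/5}\log^{1/5}(8|\Pi|/\eta)\big)$, with constant depending only on $\nu$, such that in every world, with probability at least $1-\eta$, both of the following hold.*

*(i) $\hat S\le\alpha n$.*

*(ii) $\hat R\le R(\pi)+S(\pi)/\nu+\Delta$ for every $\pi\in\Pi$ satisfying $S(\pi)+\nu R(\pi)/2+\Delta\le\alpha n$.*

Part (i) concerns the answers actually served and holds even when every candidate is poor. It needs no certification sample. For part (ii), suppose some rule has stale rate at most $s<\alpha$ and retrieval rate at most $r$. Choosing $\nu$ just below $2(\alpha-s)/r$ gives an asymptotic bound on the retrieval rate arbitrarily close to

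$$r\Big\{1+\frac s{2(\alpha-s)}\Big\}.\tag{4.3}$$

The proof uses the two requirements $\hat S\le S(\pi)+\nu R(\pi)/2+o(n)$ and $\hat R\le R(\pi)+S(\pi)/\nu+o(n)$. By Theorem 4.2, the constant $1/2$ in this pair cannot be reduced.

Finally, we show that the archival condition cannot be dropped and that the additive term is nearly optimal. Consider worlds with no archive and at most $M$ queries per fact. Let $\rho_M$ be the infimum of the ratios for which (1.1) is attainable over these worlds for every finite class of rules, archival or not.

**Theorem 4.6.** *For $M\ge128$,*

$$\frac{\sqrt M}{100\log_2M}\le\rho_M\le\frac{7\sqrt M}c.$$

With a revision log, the corresponding ratio is at most $e/(e-1)$ for every $M$. Interval censoring therefore leaves the ratio against frozen forecasts unchanged, but makes it unbounded against history-dependent rules.

**Proposition 4.7.** *For every $\rho\ge1$, every $N$, and every even $\Lambda\ge(32\rho)^2$, put $n=N\Lambda$. There is a class of $\Lambda^N$ archival rules such that every learner, in some world, has*

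$$\mathbb E\hat J_c\ge\rho\min_{\pi\in\Pi}J_c(\pi)+\frac c{32}\sqrt{\frac{n\log|\Pi|}{\log n}}.$$

For fixed $K$ and $c$, the worst-case additive term in (4.2) is thus optimal within a factor of order $\sqrt{\log n}$.

## 5 NUMERICAL CONSEQUENCES

Table 1 evaluates the frontier in Corollary 4.3. For certification, (4.3) shows that a rule meeting half the stale target suffices to certify the full target with about 1.5 times its retrieval rate.

Table 1: **Optimal trade-off between trust and protection against drift.** Entries are asymptotic cost ratios computed from the closed forms.

| $\lambda$ | Against the designated rule | Against every other rule |
|---|---|---|
| 1 | 1.582 | 1.582 |
| 0.5 | 1.271 | 2.541 |
| 0.25 | 1.130 | 4.521 |
| 0.1 | 1.051 | 10.508 |

We report no experiments, and the finite-sample constants are not optimized. With $K=100$ and $L=15$, the additive term in (4.2) falls below $n$ only after more than $10^{10}$ queries.

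## 6 CONCLUDING REMARKS

For a large collection of expiring facts, the worst-case price of not knowing the future is a factor $e/(e-1)$ relative to the best archival rule. QUORUM approaches this factor from its own censored retrievals, and it supports a stale-answer certificate without exchangeability. The analysis assumes that retrieval is correct and that the world does not react to the learner's random choices. The algorithm also enumerates its rules. Efficient versions for large parametric classes, the best dependence on $K$, and the gap between Theorems 4.1 and 4.2 when the functions $g_j$ cross remain open.

## APPENDIX

Appendix A.1 proves that the algorithm can be implemented and establishes its two deterministic inequalities. Appendix A.2 proves the upper bounds, and Appendix A.3 proves the lower bounds and the characterization.

## A THEORETICAL DETAILS AND PROOFS

### A.1 OBSERVABILITY, BALANCE, AND CHARGING

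In Appendices A.1 and A.2 the world is fixed and, unless stated otherwise, $A_j+B_j^\star=1$. Equations (3.3)-(3.6) define all levels at all steps, whether or not the learner computes them. By induction, $w_{j,t},d_{k,t},z_{k,t},D_{j,t},C_{j,t}$ are functions of $\xi_1,\ldots,\xi_{t-1}$ alone. In particular, they depend neither on later coins nor on the sampled levels $\kappa_t$.

**Lemma A.1.** *Algorithm 1 uses only information available to the learner.*

*Proof.* Suppose $s<t$ is $0$ or an actual retrieval of $f_t$. To decide whether $j\in Q(s,t)$, simulate $\pi_j$ on this fact until its first retrieval after $s$, or through step $t$ if that comes first. Every earlier simulated retrieval occurs by step $s$, so the archive it returns is already known. Hence $Q(s,t)$ is computable.

We now use induction on $t$, with the current weights known. At the start of a block, all levels have the same last retrieval, namely the preceding checkpoint or $0$. The retrievals of level $\kappa_t$ are always performed, so its decisions are computable throughout the block. If the current or a later coin of the block equals $1$, step 3 has performed all earlier retrievals of all levels in that block. Each $s_{k,t}$ is then known and is $0$ or an actual retrieval, so all $Q_{k,t}$ and $d_{k,t}$ are computable. At an audit, $Z(s_{k,t},t)$ is the maximum of the bits returned by actual retrievals of $f_t$ in $(s_{k,t},t]$. This determines all $z_{k,t}$ and the next weights. □

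**Lemma A.2.** *At every step, $\sum_jw_{j,t}D_{j,t}\le\sum_jw_{j,t}C_{j,t}$.*

*Proof.* We suppress $t$. If $d_k=1$, then (3.3) gives

$$\sum_jw_jb_j\le\sum_{j\in Q_k}w_j\{b_j+a_j\theta_j(p_k)\}.$$

Summing over these levels and dividing by $K+1$ bounds the retrieval part of the debit by the second part of the charge.

If no level is stale, we are done. Otherwise let $k$ be the largest index with $z_k=1$, and write $p=p_k$ and $Q=Q_k$. The stale part of the weighted debit is at most $vp\sum_jw_ja_j$. Since $d_k=0$,

$$\sum_{i\in Q}w_ia_i\theta_i(p)<\sum_{j\notin Q}w_jb_j.$$

Thus $\mu=\max_{j\notin Q}g_j(p)$ is well defined and positive. By (3.2), $\theta_i(p)\ge\mu$ for $i\in Q$, and $pb_j\le\mu(A_j-pa_j)$ for $j\notin Q$. Therefore

$$p\mu\sum_{i\in Q}w_ia_i\le p\sum_{j\notin Q}w_jb_j\le\mu\sum_{j\notin Q}w_j(A_j-pa_j).$$

Dividing by $\mu$ and rearranging gives $p\sum_jw_ja_j\le\sum_{j\notin Q}w_jA_j$. Every $j\notin Q$ receives the charge $A_jv$ in (3.5), which completes the proof. □

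**Lemma A.3.** *For every $j$, we have $D_{j,t},C_{j,t}\in[0,1]$ and*

$$\sum_tC_{j,t}\le V_j:=A_jS(\pi_j)+B_j^\star R(\pi_j).$$

*Proof.* Monotonicity of $\theta_j$ gives

$$\frac1{K+1}\sum_{k=1}^K\{b_j+a_j\theta_j(p_k)\}\le B_j^\star.\tag{A.1}$$

Together with $a_j\le A_j$ and $b_j\le B_j^\star$, this proves the range bounds.

If $z_{k,t}=1$ and $j\notin Q_{k,t}$, then $f_t$ changed in $(s_{k,t},t]$ and $\pi_j$ did not retrieve it in that interval. Hence $\pi_j$ is stale at $t$. The first part of (3.5) therefore sums to at most $A_jS(\pi_j)$.

For a fixed level and fact, the intervals $(s_{k,t},t]$ with $d_{k,t}=1$ are disjoint. Each one with $j\in Q_{k,t}$ contains a retrieval of that fact by $\pi_j$. Thus $\sum_td_{k,t}\mathbf 1\{j\in Q_{k,t}\}\le R(\pi_j)$, and (A.1) bounds the second part by $B_j^\star R(\pi_j)$. □

### A.2 ORACLE INEQUALITY AND CERTIFICATION

We use a standard multiplicative concentration bound.

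**Lemma A.4.** *Let $Y_t\in[0,h]$ be adapted, with conditional means $\mu_t$, and let $0<\lambda\le1$. Each of the following holds for all partial sums simultaneously with probability at least $1-e^{-L}$:*

$$\sum Y_t\le(1+\lambda)\sum\mu_t+\frac{hL}\lambda,\qquad\sum\mu_t\le(1+\lambda)\Big(\sum Y_t+\frac{hL}\lambda\Big).$$

*Proof.* By convexity, the conditional mean of $e^{\pm\lambda Y_t/h}$ is at most $\exp\{(e^{\pm\lambda}-1)\mu_t/h\}$. Apply the maximal inequality to the two resulting nonnegative supermartingales, and use $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. □

*Proof of Theorem 4.1.* If $n<K^3L$, the claim follows from $a_j\hat S+b_j\hat R\le n$. Assume $n\ge K^3L$, and write $D_j=\sum_tD_{j,t}$.

*Step 1: the debits.* Put $X_t=D_{j,t}-C_{j,t}\in[-1,1]$. All weights are positive, and their sum never increases by Lemma A.2. Hence $w_{j,n+1}\le m$. Given the earlier coins,

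$$\mathbb E(1+\varepsilon X_t)^{-\xi_t}=1-\frac{\gamma\varepsilon X_t}{1+\varepsilon X_t}\le\exp\Big(-\frac{\gamma\varepsilon X_t}{1+\varepsilon X_t}\Big).$$

It follows that $w_{j,n+1}^{-1}\exp\{\gamma\varepsilon\sum_tX_t/(1+\varepsilon X_t)\}$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-L}$,

$$\sum_t\frac{X_t}{1+\varepsilon X_t}\le\frac{\log m+L}{\gamma\varepsilon}\le\frac{2L}{\gamma\varepsilon}.$$

Each summand is at least $D_{j,t}/(1+\varepsilon)-C_{j,t}/(1-\varepsilon)$. Also $1/(\gamma\varepsilon)=K^2(K+1)H\le1.1K^3H$. Lemma A.3 now gives

$$D_j\le\frac{1+\varepsilon}{1-\varepsilon}V_j+2.5K^3HL.\tag{A.2}$$

*Step 2: the sampled levels.* Let $F_j=\sum_t(a_jv_tz_{\kappa_t,t}+b_jd_{\kappa_t,t})$. Conditional on all coins, the contributions of different blocks are independent and lie in $[0,H]$. Their total mean is $(1+\varepsilon)D_j$. By Lemma A.4, with probability at least $1-e^{-L}$,

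$$F_j\le(1+\varepsilon)^2D_j+KHL.\tag{A.3}$$

*Step 3: audits and their preparation.* Order the coins by query time, placing the unused coins of incomplete blocks last. For each coin, let $U$ count the earlier queries in its block at which some $d_{k,t}=1$, plus one if the coin's own query occurs. Then $U\le H$, and $U$ is determined by preceding coins.

The number $E$ of retrievals caused by an audit or by step 3 of the algorithm is at most $\sum\xi U$. Moreover, $\sum U\le n+H\sum_{t,k}d_{k,t}$. Lemma A.4 with $\lambda=1$ shows that, with probability at least $1-e^{-L}$,

$$E\le2\gamma n+\frac{2\varepsilon}{K+1}\sum_{t,k}d_{k,t}+HL.$$

Since $2\gamma\le1/H$ and $b_j\le1$, this implies, for all $j$,

$$b_jE\le n/H+2\varepsilon D_j+HL.\tag{A.4}$$

*Step 4: combination.* The learner is stale at $t$ only if $z_{\kappa_t,t}=1$, and there are at most $n/H$ checkpoints. Therefore $a_j\hat S+b_j\hat R\le F_j+b_jE+n/H$. Outside an event of probability at most $(2m+1)e^{-L}\le\eta$, equations (A.2)-(A.4) give

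$$\begin{aligned}F_j+b_jE+n/H&\le(1+5\varepsilon)D_j+(K+1)HL+2n/H\\&\le(1+10\varepsilon)V_j+4K^3HL+2n/H.\end{aligned}\tag{A.5}$$

Here we used $(1+5\varepsilon)(1+\varepsilon)/(1-\varepsilon)\le1+10\varepsilon$ for $\varepsilon\le1/10$. Since $H$ lies between $\sqrt{n/(K^3L)}$ and twice that value, the last two terms total at most $10\sqrt{K^3nL}$. Undoing the normalization proves the main inequality.

For the stated choice of $K$, the rate follows from $V_j\le n$, and is trivial if $L>n$. Taking $\eta=1/(n+1)$ gives a bound in expectation with an $o(n)$ remainder independent of the rules and the world. □

*Proof of Theorem 4.5.* For each $\pi\in\Pi$, use two requirements with unnormalized coefficients $(a,b,A)=(1,0,1)$ and $(0,1,1/\nu)$. Thus $m=2|\Pi|$. Their functions $g$ are $0$ and $\nu p$, so their values of $B^\star$ are $\nu/2$ and $1$. Choose $K$ as in the second part of Theorem 4.1.

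Let $u_t=v_tz_{\kappa_t,t}$. This bounds the learner's stale loss at $t$ and is observed at audits. Define the observable nondecreasing sequence

$$\bar S_t=\frac{1+\varepsilon}\gamma\Big(\sum_{r\le t}\xi_ru_r+KL\Big),\qquad t\ge0.$$

Run Algorithm 1 until the first $t$ with $\bar S_{t-1}+1>\alpha n$, and retrieve at every query from that step on.

Apply Lemma A.4 to $\xi_tu_t$ in the unmodified algorithm, conditional on the sampled levels. Outside two events, each of probability at most $e^{-L}$,

$$\sum_{r\le t}u_r\le\bar S_t\quad\text{for all }t,\qquad\bar S_n\le(1+\varepsilon)^2\sum_tu_t+2.5K^3HL.\tag{A.6}$$

Including the events in the preceding proof, the failure probability is at most $(2m+3)e^{-L}\le\eta$.

If $t$ is the last step at which Algorithm 1 is followed, then $\hat S\le\bar S_{t-1}+1\le\alpha n$. If there is no such step, $\hat S=0$. This proves (i).

For (ii), first suppose $n\ge K^3L$. For the first requirement attached to $\pi$, we have $F_j=\sum_tu_t/(1+\nu/2)$. Equations (A.5) and (A.6) then give

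$$\bar S_n+1\le S(\pi)+\nu R(\pi)/2+\Delta$$

for a sufficiently large constant in $\Delta$. Under the hypothesis of (ii), the switch never occurs. The second requirement attached to $\pi$ gives the claimed bound on $\hat R$. If instead $n<K^3L$, the choice of $K$ implies that $n/L$ is bounded by an absolute constant. We may then take $\Delta\ge n$, and (ii) is immediate. □

### A.3 ACHIEVABLE RATIOS, CALENDAR DRIFT, AND CENSORING

The next proof reduces to ski rental. For a common cost, its one-dimensional calculation recovers the trade-off lower bound of Bamas et al. (2020).

*Proof of Theorem 4.2.* Fix $i\ne j$ with $a_i>0$. Let $\pi_i$ retrieve each fact at its first query only, and let all other rules never retrieve.

For an integer $h$, query each of $N$ facts once in each of $h^2$ rounds. Every fact changes just before its first query and never again. In world $\omega_\ell$, with $1\le\ell\le h^2$, set $v_t=1/h$ during the first $\ell$ rounds and $v_t=0$ afterwards. Choose $N$ so large that $r(Nh^2)/N\le1/h$.

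In world $\omega_{h^2}$, let $h\Theta_h$ be the number of rounds preceding the first retrieval of a uniformly chosen fact, with value $h^2$ if there is none. The first $\ell$ rounds of $\omega_\ell$ and $\omega_{h^2}$ agree. Hence, in $\omega_\ell$ and with $u=\ell/h$,

$$\mathbb E\hat S/N=\mathbb E\min(\Theta_h,u),\qquad\mathbb E\hat R/N\ge\mathbb P(\Theta_h<u).$$

In this world $(S,R)$ equals $(0,N)$ for $\pi_i$ and $(Nu,0)$ for $\pi_j$. Pass to a weak subsequential limit $\Theta$ on $[0,\infty]$, and set $\phi(u)=\mathbb E\min(\Theta,u)$. At every finite continuity point $u>0$ of its distribution, (2.3) yields

$$a_j\phi(u)+b_j\mathbb P(\Theta<u)\le A_ju,\qquad a_i\phi(u)+b_i\mathbb P(\Theta<u)\le B_i.\tag{A.7}$$

Because $a_i>0$, the second inequality forces $\mathbb E\Theta<\infty$. Letting $u\to\infty$ gives $B_i\ge b_i+a_i\mathbb E\Theta$.

It remains to show that $\mathbb E\Theta\ge\int_0^1g_j$, for which we may assume $b_j>0$. The first inequality in (A.7) says that $\phi'\ge1+(a_j\phi-A_ju)/b_j$ almost everywhere. Let $\phi_0$ solve the corresponding equation with $\phi_0(0)=0$. Then $e^{-a_ju/b_j}(\phi-\phi_0)$ is nondecreasing, so $\phi\ge\phi_0$.

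The function $p=\phi_0'$ satisfies $p(0)=1$ and $p'=-(A_j-a_jp)/b_j$. Since $A_j>a_j$, it decreases to zero at a finite time $u_0$. Changing variables gives

$$\mathbb E\Theta\ge\phi_0(u_0)=\int_0^{u_0}p(u)\,du=\int_0^1\frac{pb_j}{A_j-pa_j}\,dp.\qquad\square$$

*Proof of Corollary 4.3.* Take $(a_j,b_j,A_j,B_j)=(1,c,\rho_j,c\rho_j)$. Then

$$c+\int_0^1g_j(p)\,dp=c\Psi(\rho_j),\qquad\Psi(\rho):=\int_0^1\frac\rho{\rho-p}\,dp=\rho\log\frac\rho{\rho-1}.$$

Since $g_j(p)$ is nonincreasing in $\rho_j$, we have $B_i^\star=c\max_{j\ne i}\Psi(\rho_j)$. Theorems 4.1 and 4.2 give (4.1). The function $\Psi$ is strictly decreasing and has fixed point $e/(e-1)$. This gives (4.2), because $10(1+c)e/(e-1)\le32$.

For the final claim, put $\rho=1/(1-e^{-\lambda})$, so that $\Psi(\rho)=\lambda\rho\le\rho$. The only remaining condition is $\Psi(\lambda\rho)\le\rho$, which is equivalent to

$$\psi(\lambda):=\lambda(1-e^{-1/\lambda})-(1-e^{-\lambda})\ge0.$$

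This inequality is also used by Bamas et al. (2020). To verify it, note that $\psi(0+)=\psi'(0+)=\psi(1)=0$. The second derivative $e^{-\lambda}-\lambda^{-3}e^{-1/\lambda}$ has the sign of $1/\lambda-\lambda+3\log\lambda$. On $(0,1]$, the latter decreases from infinity and then increases to zero. Thus $\psi$ is first convex and then concave, and its boundary values imply $\psi\ge0$. Optimality of the pair follows from $\Psi(\rho)=\lambda\rho$ and strict monotonicity. □

The next construction uses stages of increasing scale, as in lower bounds for TCP acknowledgment (Seiden, 2000).

*Proof of Theorem 4.4.* Fix an integer $G\ge2$. For $k=1,\ldots,G$, put $q_k=G^{k-G-1}$ and $h_k=G/q_k$, and let $M=\sum_kh_k$. Draw independent stage lengths $\ell_k\in\{1,\ldots,h_k\}$ with

$$\mathbb P(\ell_k>x)=(1-q_k)^x,\qquad x=0,\ldots,h_k-1.$$

The stages run consecutively from month one. The hazard is $cq_k$ in the first month of stage $k$ and zero in all other months. For integers $0\le x\le h_k$,

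$$q_k\mathbb E\min(x,\ell_k)=1-(1-q_k)^x.\tag{A.8}$$

Fix a fact and a stage $k$, and let $y$ indicate its change at the start of that stage. Condition on the learner's randomness, the earlier stage lengths, and all other change indicators through stage $k$. Let $X\in\{0,\ldots,h_k\}$ be the number of months the learner would wait before first retrieving this fact in the stage if $\ell_k=h_k$, with $X=h_k$ if it would not retrieve.

The bit $y$ is invisible before that retrieval, so the conditioning determines $X$. The actual run agrees with this one while the stage lasts. The learner's cost on this fact during the stage is therefore at least

$$y\min(X,\ell_k)+c\mathbf 1\{X<\ell_k\}.$$

The variables $y$ and $\ell_k$ are independent of each other and of the conditioning. By (A.8), the conditional mean of this expression is $c$ when $X<h_k$, and at least $c(1-e^{-G})$ when $X=h_k$. Hence

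$$\mathbb E\hat J_c\ge NcG(1-e^{-G}).\tag{A.9}$$

Given the lengths, consider the rule in $\Pi$ that retrieves at the start of stage $k$ exactly when $q_k\ell_k\ge1$ or $k=G$. Such a stage costs $c$ per fact, and no cost arises after the last retrieval. In any other stage, a fact is stale with probability at most $c(q_1+\cdots+q_k)\le cq_k/(1-1/G)$. By (A.8) and the monotonicity of $(1-q)^{1/q}$,

$$\mathbb E\min(q_k\ell_k,1)=1-(1-q_k)^{1/q_k}\le1-(1-1/G)^G.$$

Consequently,

$$\mathbb E\min_{\pi\in\Pi}J_c(\pi)\le Nc\Big\{1+G\,\frac{1-(1-1/G)^G}{1-1/G}\Big\}.\tag{A.10}$$

The ratio of the right sides of (A.9) and (A.10) tends to $e/(e-1)$. Fix $G$ so that it exceeds $\rho$. The resulting gap is a positive constant times $N=n/M$. □

The last two results use an elementary inspection bound, of the kind familiar from apple tasting (Helmbold et al., 2000).

**Lemma A.5.** *Let $\Lambda\ge64$ be even. A fact is queried in rounds $1,\ldots,\Lambda$ with $v_t=1$ and changes at a uniform round $U$. Suppose the learner retrieves according to a fixed set $T$ of rounds, up to and including its first retrieval at or after $U$. Then its expected value of $S+R$ on this fact is at least $\sqrt\Lambda/16$.*

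*Proof.* Let $r=|T\cap[1,\Lambda/2]|$. If $U>\Lambda/2$, all $r$ retrievals occur, so $\mathbb ER\ge r/2$. This suffices when $r\ge\sqrt\Lambda/8$.

Otherwise the other rounds in $[1,\Lambda/2]$ number at least $\Lambda/4$ and form at most $r+1\le\sqrt\Lambda/4$ runs. A change within a run leaves the fact stale through the end of that run. A run of length $x$ thus contributes at least $x^2/(2\Lambda)$ to $\mathbb ES$. By Cauchy-Schwarz,

$$\mathbb ES\ge\frac{(\Lambda/4)^2}{2\Lambda\cdot\sqrt\Lambda/4}=\frac{\sqrt\Lambda}8.\qquad\square$$

*Proof of Theorem 4.6.* For the upper bound, let $h=\lceil\sqrt M\rceil$. Given $\pi$, define $\pi'$ to copy its first retrieval of each fact and thereafter retrieve at every $h$th query of that fact. The rule $\pi'$ is archival, because $\pi$ has no feedback about a fact before first retrieving it. Clearly $R(\pi')\le(1+M/h)R(\pi)$.

Each retrieval of $\pi'$ starts a period of at most $h$ queries of that fact. At most $R(\pi)$ periods contain a retrieval of $\pi$. In all other periods, and before the first one, $\pi$ is stale whenever $\pi'$ is. Thus $S(\pi')\le S(\pi)+hR(\pi)$, and $J_c(\pi')\le4\sqrt M\,J_c(\pi)/c$. Apply Corollary 4.3 to the rules $\pi'$ and use $4e/(e-1)<7$.

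For the lower bound, let $b\ge6$ be the largest even integer with $2^{b+1}\le M$, and put $\Lambda=2^b$. Each of $N$ facts is queried once per round, in two parts.

- The first part has $v_t=0$ and consists of $\sqrt\Lambda$ windows of $b+1$ rounds. In the first $b$ rounds of each window, called its code rounds, all change indicators are independent fair bits. In its last round, every fact changes.
- The second part has $\Lambda$ rounds with $v_t=1$. One window $W$ is chosen uniformly and independently, the same for all facts. Each fact changes exactly once, at the round $U\in\{1,\ldots,\Lambda\}$ encoded by its bits in window $W$.

There are at most $2\Lambda\le M$ rounds. For each window, define a rule that retrieves in the round preceding that window, if there is one, and in each of its code rounds. It also retrieves at the end of the first part and at the round encoded by the bits it has read. The rule for $W$ incurs no stale loss, so $\min_\pi J_c(\pi)\le cN(b+3)$ in every world of the construction.

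Fix a fact, and let $x$ be the learner's expected number of retrievals of it in the first part. Let $\mathcal E$ be the event that none occurs in a code round of $W$. The first part is independent of $W$, so $\mathbb P(\mathcal E)\ge1-x/\sqrt\Lambda$.

Condition on all randomness except this fact's code bits in window $W$. This determines whether $\mathcal E$ occurs, because those bits cannot affect the learner before a retrieval that covers them. On $\mathcal E$, every observed interval for this fact that contains one of those code rounds also contains the window's last round, so its bit equals one. The learner's observations therefore do not depend on $U$ until its first retrieval of the fact at or after $U$.

Since $U$ is conditionally uniform, Lemma A.5 applies, with $T$ the schedule the learner would follow if this fact did not change in the second part. The expected value of $S+R$ on the fact is at least

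$$x+\Big(1-\frac x{\sqrt\Lambda}\Big)\frac{\sqrt\Lambda}{16}\ge\frac{\sqrt\Lambda}{16}.$$

Using $J_c\ge c(S+R)$ and letting $N\to\infty$ gives $\rho_M\ge\sqrt\Lambda/\{16(b+3)\}$. The claim follows from $\Lambda>M/8$ and $b+3\le2\log_2M$. □

*Proof of Proposition 4.7.* Query each of $N$ facts in $\Lambda$ rounds with $v_t=1$, and let each change once at an independent uniform round. Let $\Pi$ contain all $\Lambda^N$ fixed schedules with one retrieval per fact. One of them has cost $cN$.

Conditional on the learner's randomness and the other facts, Lemma A.5 applies to each fact. Therefore

$$\mathbb E\Big[\hat J_c-\rho\min_{\pi\in\Pi}J_c(\pi)\Big]\ge cN\Big(\frac{\sqrt\Lambda}{16}-\rho\Big)\ge\frac c{32}N\sqrt\Lambda=\frac c{32}\sqrt{\frac{n\log|\Pi|}{\log\Lambda}}.$$

Some world attains at least this average, and $\Lambda\le n$. □
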